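# ROBUST STATIONARY POINTS AND THE STRUCTURE OF EQUILIBRIA OF n-PERSON GAME TREES

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang's notion of a robust stationary point is applied to the simplex of all pure strategy profiles of a finite game tree with perfect recall, so that joint deviations of several players are ranked by their total cost. The limits are conditional probability systems, which we call robust systems. They exist for all payoffs and induce proper and sequential equilibria. We prove two theorems for every such tree with at least two players and three terminal nodes. First, if vanishing payoff perturbations are admitted in the definition, the graph of these systems is homeomorphic to the space of terminal payoffs, and its projection is properly homotopic to the identity. This is a Kohlberg–Mertens structure theorem for trees with unperturbed strategy sets. Second, for generic terminal payoffs the perturbations make no difference, and the robust systems are finite and odd in number and depend analytically on the payoffs. Strategies and beliefs are then locally unique also off the equilibrium path. For proper and extended proper equilibria this local uniqueness can fail on open sets of payoffs once there are three players.

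**Keywords:** Robust stationary point, extensive form game, structure theorem, oddness, conditional system, zonotope, cell-like map.

## 1 Introduction

Let $F$ be a continuous function from a unit simplex into the surrounding Euclidean space. Yang [25] calls an interior point $y$ of the simplex a $\theta$-robust stationary point of $F$ if
$$y_k\le\theta y_l\quad\text{whenever}\quad F_k(y)<F_l(y).$$
The limits of such points as $\theta\to0$ are the robust stationary points. The condition comes from Myerson's proper equilibrium [21], but $F$ need not be the payoff vector of a player. Its purpose is to reduce multiplicity, and in one of Yang's examples it reduces a segment of stationary points to a single point.

Continua of solutions are the normal state of affairs in game trees. For games in normal form there is a satisfactory theory. Generic games have a finite, odd number of equilibria, all regular (Wilson [24], Harsanyi [12]). The graph of the equilibrium correspondence is homeomorphic to the space of games (Kohlberg and Mertens [15]).

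For a fixed tree with variable terminal payoffs much less is true. Kreps and Wilson [16] proved that generically there are finitely many equilibrium *outcomes*, but strategies and beliefs can still come in continua. Govindan and Wilson [11] showed that the structure theorem fails for the graph of outcomes. They recovered it for strategy sets that are perturbed so that every node is reached. Pahl [22] developed a degree theory that gets around the absence of an unperturbed structure theorem. Games of perfect information were treated by Demichelis, Ritzberger and Swinkels [7].

In this paper we show that Yang's condition restores both parts of the normal form theory, for any number of players. It has to be imposed once, on the simplex of pure strategy *profiles*, with $F$ measuring the total value of the actions in a profile. A limit is recorded as a consistent conditional system in the sense of McLennan [19] and is called a robust system. It is called weakly robust if the payoffs are also allowed to vary along the sequence. For a finite tree with perfect recall, at least two players and at least three terminal nodes, we prove the following.

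1. The graph of the weakly robust systems is homeomorphic to the space of terminal payoffs, and its projection is properly homotopic to the identity. Each of its points induces an exact sequential equilibrium (Theorem 4.3 and Lemma 2.3).
2. For generic payoffs every weakly robust system is robust, and so induces a proper equilibrium. These systems are finite and odd in number and vary analytically with the payoffs (Theorem 5.4).
3. For generic payoffs the same strategies and beliefs result from ranking normal form strategy profiles by the sum of the players' losses. With two players they are exactly those that result from Myerson's condition (Theorem 5.5).

Three qualifications should be kept in mind. Oddness refers to conditional systems, which carry more information than strategies and beliefs. Losses of different players are added, so the concept depends on the units of utility. Finally, the homeomorphism comes from an approximation theorem and is not explicit.

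The closest earlier concept is the extended proper equilibrium of Milgrom and Mollner [20], which compares single deviations of different players. Our examples show that this does not give local uniqueness. Neither does a comparison of joint deviations of any bounded number of players. One may also select equilibria by prescribing a particular family of trembles, as in Harsanyi and Selten [13] or McKelvey and Palfrey [18]. Here no family is prescribed. For robust stationary points on general polytopes see van der Laan, Talman and Yang [17].

Several ingredients of the proofs are borrowed. The change of payoff coordinates follows [15] and [11]. The use of vanishing payoff perturbations follows [16], and the dimension count follows Blume and Zame [1] and Govindan and Wilson [10]. That the consistent conditional systems form a ball is due to McLennan [19]. The passage between properness and costs of action sequences goes back to van Damme [4]; see also [14] and [26].

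The new difficulty is that the costs at different information sets vanish at different rates, and these rates are set by the trembles themselves. The equilibrium manifold therefore partly collapses in the limit. We show that the collapse has cell-like fibres, and that the limiting equations keep full rank after a suitable elimination.

Section 2 contains the definitions and an existence proof. Section 3 identifies the conditional systems with a zonotope, which takes the place of Yang's polytopes $A(t)$. Section 4 proves the structure theorem, Section 5 treats generic payoffs, and Section 6 gives examples.

## 2 The concept of robust system

Fix a finite tree with perfect recall, players $1,\dots,n$ with $n\ge2$, positive chance probabilities, and a set $Z$ of at least three terminal nodes. The payoff space is $U=R^{n\times Z}$, of dimension $p\ge6$.

Let $H$ be the set of information sets, $A_h$ the set of actions at $h$, and $A$ the disjoint union of the $A_h$. We identify a set of actions with its incidence vector in $R^A$, and write $e_a$ for the unit vectors. The set of pure strategy profiles is $S=\prod_hA_h$. The set of completely mixed behaviour profiles is $X^\circ$. For $x\in X^\circ$ put $x^\lambda=\prod_ax_a^{\lambda_a}$, so that $x^s$ is the probability of $s\in S$.

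For a node $v$, let $\kappa(v)$ be the product of the chance probabilities on the path to $v$. Let $\sigma_i(v)$ be the set of actions of player $i$ on this path, and $\sigma_{-i}(v)$ that of the other players. The sets $\sigma_i(v)$ are the *sequences* of $i$. A *joint sequence* is a union of one sequence, possibly empty, for each player. If $h$ belongs to $i$, put
$$P_h(x)=\sum_{v\in h}\kappa(v)x^{\sigma_{-i}(v)},\qquad \mu(v|x)=\kappa(v)x^{\sigma_{-i}(v)}/P_h(x)\quad(v\in h).$$
Thus $\mu(\cdot|x)$ is the belief at $h$ given by Bayes' rule.

For $b\in S$, $v\in h$ and $a\in A_h$, let $W_i(va;b,x,u)$ be the expected payoff of $i$ after action $a$ at $v$, when $i$ continues with $b$ and the others with $x$. Define
$$\ell^b_a=\sum_{v\in h}\mu(v|x)W_i(va;b,x,u),\qquad \ell_a=\max_b\ell_a^b,\qquad f^b_a=P_h\ell^b_a,\qquad f_a=P_h\ell_a .$$
By perfect recall,
$$f^b_a=\varphi_a+\sum_{h'}f^b_{b_{h'}},\qquad f_a=\varphi_a+\sum_{h'}\max_{a'\in A_{h'}}f_{a'}. \tag{2.1}$$
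Here $h'$ runs over the information sets of $i$ at which his last previous action is $a$. The term $\varphi_a$ is the sum of $\kappa(z)x^{\sigma_{-i}(z)}u_i(z)$ over the terminal nodes at which his last action is $a$. Backward induction in (2.1) gives:

$$\text{if } b_h \text{ maximizes } f \text{ on } A_h \text{ for all } h,\text{ or maximizes } f^b \text{ on } A_h \text{ for all } h,\text{ then } f=f^b. \tag{2.2}$$

**Definition 2.1** *For $\theta>0$, a profile $x\in X^\circ$ is $\theta$-robust for $u$ if*
$$x^s\le\theta x^t\quad\text{whenever } s,t\in S \text{ and }\langle s,f(x,u)\rangle<\langle t,f(x,u)\rangle .$$

In other words, the product distribution $(x^s)_{s\in S}$ is a $\theta$-robust stationary point of the function $F_s=\langle s,f\rangle$, where $f$ is evaluated at the marginals. Put $D=\{s-t\mid s,t\in S\}$. The condition then says that $\langle\lambda,f\rangle>0$ implies $x^\lambda\ge1/\theta$ for all $\lambda\in D$.

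Embed $X^\circ$ in $[0,\infty]^D$ by $x\mapsto(x^\lambda)_{\lambda\in D}$, and let $C$ be its closure. The points $\gamma=(\gamma_\lambda)$ of $C$ are the *consistent conditional systems*. We identify $[0,\infty]$ with $[0,1]$ by $t\mapsto t/(1+t)$, so that $C$ is compact and semialgebraic.

The ratio of two nonzero linear combinations of the $x^s$ with nonnegative coefficients extends continuously to $C$, with values in $[0,\infty]$. To see this near $\gamma$, divide both by $x^t$, where $t$ is most likely under $\gamma$ among the profiles that occur. Hence $x_a$, $\mu(v|x)$ and $P_h/P_{h'}$ extend continuously to $C$, and $\ell$ extends continuously to $C\times U$. In particular each $\gamma$ induces a consistent *assessment*, that is, a behaviour profile together with beliefs.

**Definition 2.2** *A system $\gamma\in C$ is weakly robust for $u$ if there are $x^k\to\gamma$, $u^k\to u$ and $\theta_k\to0$ such that $x^k$ is $\theta_k$-robust for $u^k$. It is robust for $u$ if one can take $u^k=u$ for all $k$.*

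To compare this with the normal form, define the *cost* of $a\in A_h$ by
$$c_a=\max_{a'\in A_h}f_{a'}-f_a.$$
A reduced pure strategy $r_i$ specifies actions only at the information sets of $i$ that it does not itself exclude. Summing (2.1) over $a\in r_i$ shows that the loss from playing $r_i$ instead of a best reply is $\langle r_i,c\rangle$.

Call a completely mixed profile $q$ over reduced strategies *jointly $\theta$-proper* if
$$\prod_iq_i(r_i)\le\theta\prod_iq_i(r_i')$$
whenever the sum of the players' losses is larger for $r$ than for $r'$. Myerson's $\theta$-properness is the same requirement for profiles $r,r'$ that differ for one player only.

**Lemma 2.3**

*(a) A weakly robust system induces a sequential equilibrium.*

*(b) If $x$ is $\theta$-robust and $\theta<1$, then the equivalent mixed profile $q_i(r_i)=x^{r_i}$ is jointly $|S|\theta$-proper. Hence a robust system induces a proper equilibrium.*

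*(c) Let $q$ be jointly $\theta$-proper, with equivalent behaviour profile $x$. Then for all joint sequences $\sigma,\sigma'$,*
$$\langle\sigma,c\rangle>\langle\sigma',c\rangle\quad\text{implies}\quad x^\sigma\le|S|\,\theta\, x^{\sigma'}. \tag{2.3}$$
*If $q$ is only $\theta$-proper, then (2.3) holds for any two sequences of the same player.*

Proof: (a) Let $b$ be a pure profile in the support of the limiting behaviour profile. For large $k$ each $b_h$ maximizes $f(x^k,u^k)$ on $A_h$, since otherwise its probability would be at most $\theta_k$. By (2.2), $b$ is an optimal continuation for the owner of every information set, against $x^k$ and its beliefs. This passes to the limit, and then to mixtures of such $b$.

(b) Let $b_h$ be a most probable action at $h$. Its cost is zero. Complete $r$ and $r'$ to $s,s'\in S$ with the actions of $b$. This preserves total costs, and $x^r/|S|\le x^s\le x^r$. If $r$ has the larger loss, then $\langle s,f\rangle<\langle s',f\rangle$. Therefore
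$$x^r\le|S|x^s\le|S|\theta x^{s'}\le|S|\theta x^{r'}.$$

(c) Extend $\sigma'$ to a reduced profile $r'$ by actions of cost zero. Every reduced profile $r$ containing $\sigma$ has a larger total loss than $r'$. So its probability is at most $\theta$ times that of $r'$, hence at most $\theta x^{\sigma'}$. Now sum over $r$. The argument for one player is the same. □

Let
$$V=\{w\in R^A\mid\textstyle\sum_{a\in A_h}w_a=0\text{ for all }h\},$$
and let a hat denote orthogonal projection on $V$. The set $D$ is symmetric and spans $V$. We identify $w\in V$ with the profile $x\in X^\circ$ for which $x_a$ is proportional to $e^{w_a}$ on each $A_h$. Then $x^\lambda=e^{\langle\lambda,w\rangle}$ for $\lambda\in D$.

For a subspace $L\subset V$, a vector $y\in L$ and $T>0$, put
$$J^L_T(y)=\{\eta\in L\mid\|\eta\|\le R_LT,\ \ \langle\lambda,\eta\rangle\ge T\text{ for all }\lambda\in D\text{ with }\langle\lambda,y\rangle>0\}. \tag{2.4}$$
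Only finitely many sign patterns occur on $L$. We may therefore fix the constant $R_L$ so large that all these sets are nonempty. They are convex and compact, and $J_T^L$ has a closed graph.

**Theorem 2.4** *Every $u\in U$ has a robust system.*

Proof: By Kakutani's theorem, the correspondence $w\mapsto J^V_T(\hat f(w,u))$ has a fixed point in the ball of radius $R_VT$. A fixed point is $e^{-T}$-robust. Let $T\to\infty$ and use the compactness of $C$. □

## 3 The zonotope of conditional systems

The hyperplanes $\lambda^\perp$, $\lambda\in D\setminus\{0\}$, divide $V$ into relatively open cones, which we call cells. For $\gamma\in C$ define
$$D^+(\gamma)=\{\lambda\mid\gamma_\lambda=\infty\},\qquad D^0(\gamma)=\{\lambda\mid0<\gamma_\lambda<\infty\},$$
$$K(\gamma)=\{y\in V\mid\langle\lambda,y\rangle=0\text{ on }D^0(\gamma),\ \ \langle\lambda,y\rangle\ge0\text{ on }D^+(\gamma)\}.$$
Let
$$M=\{(\gamma,y)\mid\gamma\in C,\ y\in K(\gamma)\},\qquad \zeta(\gamma)=\sum_{\lambda\in D}\frac{\gamma_\lambda}{1+\gamma_\lambda}\,\lambda .$$
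The map $\zeta$ is a moment map in the sense of toric geometry [9, Section 4.2]. We include a proof of the property that we need.

**Lemma 3.1** *Each $K(\gamma)$ is the closure of a cell, and $(\gamma,y)\mapsto\zeta(\gamma)+y$ is a homeomorphism from $M$ onto $V$.*

Proof: Let $w^k\to\gamma$, and let $\Lambda$ be the span of $D^0=D^0(\gamma)$. The projections $\xi^k$ of $w^k$ on $\Lambda$ converge to some $\xi$. For large $k$, the vector $w^k-\xi^k$ is orthogonal to $D^0$ and has positive products with $D^+=D^+(\gamma)$. So these signs define a nonempty cell, whose closure is $K(\gamma)$. The cell and $\xi$ determine $\gamma$. Conversely, if $\eta$ lies in a cell and $\xi$ is orthogonal to that cell, then $\xi+t\eta$ converges as $t\to\infty$ to a system with these data.

On the systems with a given cell,
$$\zeta=\sum_{\lambda\in D^+}\lambda+\nabla_\xi\sum_{\lambda\in D^0}\log(1+e^{\langle\lambda,\xi\rangle}).$$
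The function being differentiated is strictly convex on $\Lambda$. It differs by a bounded amount from the support function of $\sum_{\lambda\in D^0}[0,\lambda]$. Its gradient therefore maps $\Lambda$ bijectively onto the relative interior of this polytope.

Thus $\zeta$ maps the systems with a given cell bijectively onto the relative interior of a face of the zonotope $Q=\sum_{\lambda\in D}[0,\lambda]$, namely the face whose normal cone is the closure of that cell. So $\zeta:C\to Q$ is a continuous bijection, hence a homeomorphism, and $K(\gamma)$ is the normal cone of $Q$ at $\zeta(\gamma)$. The nearest point map onto $Q$ gives a continuous inverse of the map in the statement. □

Let $P(x)$ be the linear automorphism of $V$ that multiplies the block $A_h$ by $P_h(x)$. Then $\hat f=P(x)\hat\ell$. Robustness will require that $\hat\ell$ lie in $P(x)^{-1}K(\gamma)$. As $x\to\gamma$, these cones may collapse to a cone of smaller dimension. The next lemma controls the collapse.

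A nonempty compact subset of a polyhedron is *cell-like* if it can be contracted to a point within each of its neighbourhoods. This property does not depend on the embedding [6].

**Lemma 3.2** *There are a continuous map $\Psi:C\times V\to V$ and a number $\alpha>0$ with the following properties.*

*(i) $\|\Psi(\gamma,y)\|\ge\alpha\|y\|$ and $\langle\Psi(\gamma,y),y\rangle\ge0$.*

*(ii) For $x\in X^\circ$ and each closed cell $K$, the map $\Psi(x,\cdot)$ sends $K$ homeomorphically onto $P(x)^{-1}K$.*

*(iii) For $\gamma\in C$ and each closed cell $K$, every nonempty fibre of the restriction of $\Psi(\gamma,\cdot)$ to $K$ is cell-like.*

Proof: We may assume $V\neq\{0\}$. The closed cells are pointed because $D$ spans $V$. Subdivide them into a simplicial fan with unit generators $\nu$. Each $y$ has a unique representation $y=\sum_\nu t_\nu(y)\nu$ with nonnegative coefficients supported on one cone of this fan. The functions $t_\nu$ are continuous.

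Put $\nu(x)=P(x)^{-1}\nu/\|P(x)^{-1}\nu\|$. If the block $\nu_h$ is not zero, the corresponding block of $\nu(x)$ is
$$\nu_h\Big(\sum_{h':\,\nu_{h'}\ne0}(P_h/P_{h'})^2\|\nu_{h'}\|^2\Big)^{-1/2}.$$
Hence $\nu(\cdot)$ extends continuously to $C$. Define
$$\Psi(\gamma,y)=\sum_\nu t_\nu(y)\,\nu(\gamma).$$

(i) The set $D$ contains $e_a-e_{a'}$ for all $a,a'\in A_h$. So two generators $\nu,\nu'$ of one cone never order two actions of $A_h$ in opposite ways. Their blocks have sum zero, and Chebyshev's sum inequality gives $\langle\nu_h,\nu'_h\rangle\ge0$. Therefore $\langle\nu(\gamma),\nu'(\gamma)\rangle\ge0$ and $\langle\nu(\gamma),\nu'\rangle\ge0$. This gives the second inequality, and also
$$\|\Psi(\gamma,y)\|^2\ge\sum_\nu t_\nu(y)^2\ge\|y\|^2/\dim V.$$

(ii) Rescaling the generators by positive factors maps each cone of the fan homeomorphically onto itself. The map $\Psi(x,\cdot)$ is such a rescaling followed by $P(x)^{-1}$.

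(iii) Let $N$ be the fibre over a vector $z$. It is compact by (i). Let $O$ be a neighbourhood of $N$ in $K$. By (i) and compactness there is $\varepsilon>0$ such that $y\in K$ and $\|\Psi(\gamma,y)-z\|\le2\varepsilon$ imply $y\in O$.

Choose $x\in X^\circ$ so close to $\gamma$ that $\|\Psi(x,y)-\Psi(\gamma,y)\|\le\varepsilon$ whenever $\|y\|\le(\|z\|+\varepsilon)/\alpha$. Then
$$N\subset\{y\in K\mid\|\Psi(x,y)-z\|\le\varepsilon\}\subset O .$$
By (ii), the middle set is homeomorphic to the intersection of a ball with the convex cone $P(x)^{-1}K$. So it is contractible, and $N$ contracts within $O$. □

## 4 The structure theorem

Let
$$E=\{(\gamma,u)\in C\times U\mid\gamma\text{ is weakly robust for }u\},$$
and let $\mathrm{pr}:E\to U$ be the projection. The triples $(x,u,\theta)$ such that $x$ is $\theta$-robust for $u$ form a semialgebraic set, and $E$ is the slice $\theta=0$ of its closure. Hence $E$ is closed and semialgebraic, and $\mathrm{pr}$ is proper.

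For $g\in R^A$ define $u[g]\in U$ by $u[g]_i(z)=\langle\sigma_i(z),g\rangle$. This pays a player a bonus $g_a$ whenever he takes action $a$.

**Lemma 4.1** *The map $g\mapsto u[g]$ is injective on $V$, and its image has a linear complement $U_0$ of dimension at least two. The map*
$$(\gamma,\ u_0+u[g])\longmapsto(\gamma,\ u_0,\ \hat\ell(\gamma,u_0+u[g]))\qquad(u_0\in U_0,\ g\in V)$$
*is a homeomorphism from $C\times U$ onto $C\times U_0\times V$.*

Proof: Let $h$ belong to $i$, and let $u_0\in U$ be arbitrary. The bonuses collected before $h$ are the same at all nodes of $h$, so they disappear on projecting to $V$. The bonus $g_a$ is added to $\ell_a$. Thus for $g\in V$,
$$\hat\ell(\gamma,u_0+u[g])=g+\Delta(\gamma,u_0,g). \tag{4.1}$$
Here $\Delta$ is continuous, and its block $h$ depends on $g$ only through the information sets of $i$ that come strictly after $h$. By backward induction, for any prescribed left side (4.1) has exactly one solution $g$. This solution depends continuously on the left side, $\gamma$ and $u_0$.

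Taking $u_0=0$ shows that $\hat\ell(\gamma,u[g])\ne0$ for $g\in V\setminus\{0\}$. On the other hand, $\hat\ell$ vanishes on the $n$-dimensional space of payoffs that are constant for each player. This proves the first sentence, and the second follows from (4.1). □

**Lemma 4.2** *A pair $(\gamma,u)$ belongs to $E$ if and only if $\hat\ell(\gamma,u)\in\Psi(\gamma,K(\gamma))$.*

Proof: Let $x^k,u^k,\theta_k$ be as in Definition 2.2. If $\lambda\notin D^+(\gamma)$, then $(x^k)^\lambda$ is bounded, so $\langle\lambda,f(x^k,u^k)\rangle\le0$ for large $k$. Since $D$ is symmetric, this says that $\hat f(x^k,u^k)\in K(\gamma)$. By Lemma 3.2(ii),
$$\hat\ell(x^k,u^k)=\Psi(x^k,y^k)\quad\text{for some }y^k\in K(\gamma).$$
The $y^k$ are bounded by Lemma 3.2(i). A cluster point $y$ satisfies $\hat\ell(\gamma,u)=\Psi(\gamma,y)$.

Conversely, suppose that $\hat\ell(\gamma,u)=\Psi(\gamma,y)$ with $y\in K(\gamma)$. Take any $x^k\to\gamma$ in $X^\circ$. By Lemma 4.1 there are $u^k\to u$ with $\hat\ell(x^k,u^k)=\Psi(x^k,y)$. Then $\hat f(x^k,u^k)\in K(\gamma)$. So $\langle\lambda,f(x^k,u^k)\rangle>0$ can hold only for $\lambda\in D^+(\gamma)$, and for these $\lambda$ we have $(x^k)^\lambda\to\infty$. Hence $x^k$ is $\theta_k$-robust for $u^k$, with suitable $\theta_k\to0$. □

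We use the following result from geometric topology. It combines Edwards' cell-like approximation theorem [8] with Daverman's theorem [5] that a product with $R^2$ has the disjoint disks property. Both are also proved in [6].

**Theorem (Edwards, Daverman)** *Let $\psi:M'\to Y'$ be a proper continuous surjection from a topological manifold without boundary, of dimension at least three, onto a finite-dimensional metric space. Suppose that all fibres of $\psi$ are cell-like. Then $\psi\times\mathrm{id}:M'\times R^2\to Y'\times R^2$ can be approximated by homeomorphisms, to within any open cover of $Y'\times R^2$.*

**Theorem 4.3** *For every finite tree with perfect recall, at least two players and at least three terminal nodes, there is a homeomorphism $\Phi:U\to E$ such that $\mathrm{pr}\circ\Phi$ is properly homotopic to the identity of $U$.*

Proof: Let $Y$ be the image of $M$ under $\psi(\gamma,y)=(\gamma,\Psi(\gamma,y))$. By Lemma 3.2, the map $\psi:M\to Y$ is proper and has cell-like fibres. The space $Y$ is a subset of a Euclidean space.

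Lemma 3.1 identifies $U_0\times M$ with $U_0\times V$, and hence with $U$. Lemmas 4.1 and 4.2 identify $U_0\times Y$ with $E$. Under these identifications, $\mathrm{id}\times\psi$ becomes a map $\Phi_0:U\to E$.

Write $U_0=R^2\times U_1$. The manifold $U_1\times M$ has dimension $p-2\ge4$. By the quoted theorem there is a homeomorphism $\Phi:U\to E$ with
$$\|\mathrm{pr}\circ\Phi-\mathrm{pr}\circ\Phi_0\|\le1 .$$
It therefore suffices to construct a proper homotopy from $\mathrm{pr}\circ\Phi_0$ to the identity.

In the coordinates $U_0\times V$, this map sends $(u_0,\zeta(\gamma)+y)$ to $(u_0,g_1)$, where $g_t$ denotes the solution of
$$g_t+t\Delta(\gamma,u_0,g_t)=\Psi(\gamma,y),\qquad0\le t\le1 .$$
As in Lemma 4.1, $g_t$ is unique and continuous in all variables. If $(u_0,g_t)$ stays bounded, then so does $\Psi(\gamma,y)$, and so does $y$. We thus have a proper homotopy to the map with value $(u_0,\Psi(\gamma,y))$.

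Continue with the homotopy whose second coordinate is
$$(1-t)\Psi(\gamma,y)+t(\zeta(\gamma)+y).$$
By Lemma 3.2(i), its norm is at least $\frac12\min(\alpha,1)\|y\|-\max_C\|\zeta\|$. So this homotopy is proper too, and it ends at the identity. □

A proper homotopy extends to the one-point compactification of $U$, which is the form of the statement in [15]. In particular $\mathrm{pr}$ has degree one.

## 5 Generic payoffs

We now describe the fibres of $\mathrm{pr}$ by equations that do not involve $\theta$. In order to cover the normal form conditions at the same time, we allow certain subsets of $D$ in place of $D$.

For $b\in S$ and a joint sequence $\sigma$, let $\sigma^b\in S$ be $\sigma$ completed with the actions of $b$. Let $B$ be one of the following symmetric subsets of $D$:

(I) the set $D$ itself;

(II) the set of all $\sigma^b-\sigma'^{\,b}$, where $\sigma,\sigma'$ are joint sequences;

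(III) if $n=2$, the set of all $\sigma^b-\sigma'^{\,b}$, where $\sigma,\sigma'$ are sequences of the same player.

In each case $B$ contains $e_a-e_{b_h}$ for all $h$ and $a\in A_h$.

Suppose that $\gamma\in C$ gives every action $b_h$ positive probability. Put $B^0=B\cap D^0(\gamma)$ and $B^+=B\cap D^+(\gamma)$, and call $(b,B,B^0,B^+)$ a *pattern*. There are finitely many patterns, and in each of them
$$e_{b_h}-e_a\in B^0\cup B^+\qquad(h\in H,\ a\in A_h). \tag{5.1}$$

Fix a pattern. Let $\Lambda$ be the span of $B^0$, let $m$ be its dimension, and let $\Lambda^\perp$ be its orthogonal complement in $V$. Write $w=\xi+\eta$ with $\xi\in\Lambda$ and $\eta\in\Lambda^\perp$. The *depth* of $\eta$ is $\min_{\lambda\in B^+}\langle\lambda,\eta\rangle$. If $w^k\to\gamma$, then $\xi^k$ converges and the depth of $\eta^k$ tends to infinity. In particular $B^+\cap\Lambda=\emptyset$. If $B^+$ is empty, then $\Lambda=V$ and the depth of $\eta=0$ is infinite.

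Call a function of $w$ *tame* if it is a polynomial in the $x^\lambda$, $\lambda\in B\setminus B^+$, and the $x_{b_h}$. By (5.1), the functions
$$1/x_{b_h}=\sum_{a\in A_h}x^{e_a-e_{b_h}}\qquad\text{and}\qquad x_a=x_{b_h}x^{e_a-e_{b_h}}$$
are tame.

If $\phi$ is tame and the depth of $\eta$ tends to infinity, then $\phi(\xi+\eta)$ converges to a function $\bar\phi(\xi)$. The convergence is locally uniform in $\xi$, and so is that of the first derivatives in $\xi$. Indeed, $x^\lambda=e^{\langle\lambda,\xi\rangle}$ for $\lambda\in B^0$, while $x^\lambda$ and its derivatives tend to zero for $-\lambda\in B^+$. The limit $\bar\phi$ is analytic. It is semialgebraic in the coordinates $e^{\langle\lambda,\xi\rangle}$, where $\lambda$ runs over a basis of $\Lambda$ chosen from $B^0$.

**Lemma 5.1** *For each pattern there are a basis $\lambda_1,\dots,\lambda_m$ of $\Lambda$ and, for each $\lambda\in B^+$, a vector $\lambda^*\in\lambda+\Lambda$, with the following properties.*

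*(i) For each of these vectors $\omega$, the product $\langle\omega,f^b(w,u)\rangle$ equals a positive function of $w$ times $G_\omega(w)u$, where $G_\omega(w)$ is a linear form on $U$ with tame coefficients.*

*(ii) For every $\xi\in\Lambda$, the limit forms $\bar G_{\lambda_1}(\xi),\dots,\bar G_{\lambda_m}(\xi)$ are linearly independent. They remain so when any one $\bar G_{\lambda^*}(\xi)$ is added.*

Proof: The monomials $x^{\sigma-\sigma'}$ and $x^{\sigma^b-\sigma'^{\,b}}$ differ only by factors $x_{b_h}^{\pm1}$. So if $\sigma^b-\sigma'^{\,b}\in B\setminus B^+$, then $x^{\sigma-\sigma'}$ is tame. Its limit is positive if this vector lies in $B^0$, and is zero otherwise.

Let $h$ belong to $i$. The vectors $\sigma_{-i}(v)^b-\sigma_{-i}(v')^b$ with $v,v'\in h$ lie in $B$. In case (III) this uses $n=2$. Choose $v_h\in h$ such that $p_h=x^{\sigma_{-i}(v_h)}$ has the largest order of magnitude along sequences converging to $\gamma$. For $a\in A_h\setminus\{b_h\}$ we can then write
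$$f^b_a-f^b_{b_h}=p_h\,L_a(w)u,$$
where the linear form $L_a$ has tame coefficients.

The limit forms $\bar L_a(\xi)$, $a\notin b$, are linearly independent. To see this, test them on the payoffs $u[e_{a'}]$ with $a'\notin b$. A player who continues with $b$ never takes $a'$ later, so $L_au[e_{a'}]=0$ for $a'\ne a$. On the other hand,
$$L_au[e_a]=P_h/p_h\ge\kappa(v_h)>0 .$$

In cases (I) and (II), regard $H$ as a single *group*. In case (III), let the information sets of each player form a group. Every vector of $B$ is supported on one group. Within a group, the $p_h$ can be compared through vectors of $B$. So the group splits into linearly ordered *levels*: the ratio $p_h/p_{h'}$ is tame with positive limit if $h$ and $h'$ have the same level, and is tame with limit zero if $h$ has the lower level. Fix one representative $p_h$ for each level.

Let $\omega\in V\setminus\{0\}$ be supported on one group. Its *leading part* $\mathrm{in}(\omega)\in V$ is its restriction to the highest level on which it does not vanish. We have
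$$\langle\omega,f^b\rangle=\sum_h\ \sum_{a\in A_h\setminus\{b_h\}}\omega_a\,p_h\,L_au .$$
Dividing by the representative of that highest level gives a form $G_\omega$ with tame coefficients. Its limit is
$$\bar G_\omega(\xi)=\sum_{a\notin b}\mathrm{in}(\omega)_a\,\rho_a(\xi)\,\bar L_a(\xi),$$
where the functions $\rho_a$ are positive and do not depend on $\omega$. A vector of $V$ is determined by its coordinates outside $b$. Hence vectors with independent leading parts have independent limit forms.

It remains to make the leading parts independent. Suppose that $\omega_1,\dots,\omega_j$ have independent leading parts, that $\omega$ is not in their span, and that each of these vectors is supported on one group. If $\mathrm{in}(\omega)$ is a combination of the $\mathrm{in}(\omega_i)$, then only leading parts on the same level occur in the combination. Subtract the same combination of the $\omega_i$ from $\omega$. The result is nonzero, is supported on the same group, and has a strictly lower leading level. After finitely many steps its leading part is independent of the $\mathrm{in}(\omega_i)$.

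Applying this successively to a basis of $\Lambda$ taken from $B^0$ gives $\lambda_1,\dots,\lambda_m$. One further application to $\lambda\in B^+$ gives $\lambda^*$. □

With each pattern we associate the following system in the unknown $\xi\in\Lambda$:
$$\bar G_{\lambda_j}(\xi)u=0\qquad(j=1,\dots,m), \tag{5.2}$$
$$\bar G_{\lambda^*}(\xi)u\ge0\qquad(\lambda\in B^+). \tag{5.3}$$
For the standard facts on semialgebraic sets used below, see [2].

**Lemma 5.2** *There is a closed semialgebraic set $\Omega\subset U$ of dimension less than $p$ with the following property. For $u\notin\Omega$ and every pattern, (5.2) has finitely many solutions. At each of them the Jacobian of (5.2) with respect to $\xi$ is nonsingular, and no left side of (5.3) vanishes.*

Proof: By Lemma 5.1(ii), the pairs $(\xi,u)$ satisfying (5.2) form a vector bundle of rank $p-m$ over $\Lambda$. This is a manifold of dimension $p$. Its projection to $U$ is regular exactly where the Jacobian with respect to $\xi$ is nonsingular. By Sard's theorem the critical values form a null set.

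Adding one equation $\bar G_{\lambda^*}(\xi)u=0$ gives a manifold of dimension $p-1$, whose projection is also null. All these null sets are semialgebraic, and there are finitely many of them. Let $\Omega$ be the closure of their union. For $u\notin\Omega$, the solution set of (5.2) is discrete and, in the coordinates above, semialgebraic. Hence it is finite. □

**Lemma 5.3**

*(a) Let $x^k\to\gamma$ and $u^k\to u$, and let $(b,B,B^0,B^+)$ be a pattern of $\gamma$. Suppose that $\langle\lambda,f(x^k,u^k)\rangle\le0$ for all $\lambda\in B\setminus B^+$ and all large $k$. Then $\xi=\lim\xi^k$ satisfies (5.2) and (5.3).*

*(b) Let $u\notin\Omega$, and let $\xi^*$ satisfy (5.2) and (5.3) for some pattern. Then $u$ has a robust system $\gamma'$ with $\gamma'_\lambda=e^{\langle\lambda,\xi^*\rangle}$ on $B^0$ and $\gamma'_\lambda=\infty$ on $B^+$.*

Proof: (a) By the symmetry of $B$, the product $\langle\lambda,f\rangle$ is zero on $B^0$ and nonnegative on $B^+$. By (5.1) and (2.2) we have $f=f^b$. Hence $G_{\lambda_j}(w^k)u^k=0$ and $G_{\lambda^*}(w^k)u^k\ge0$. Now pass to the limit.

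(b) The functions $G_{\lambda_j}(\xi+\eta)u$ converge, together with their derivatives in $\xi$, to the left sides of (5.2). The Jacobian of the latter at $\xi^*$ is nonsingular. So there is a ball around $\xi^*$ in which, for all $\eta$ of sufficiently large depth, the equations
$$G_{\lambda_j}(\xi+\eta)u=0\qquad(j=1,\dots,m)$$
have exactly one solution $\xi(\eta)$. This solution is continuous in $\eta$, and it tends to $\xi^*$ as the depth tends to infinity.

Put $w(\eta)=\xi(\eta)+\eta$. The inequalities (5.3) are strict by Lemma 5.2. So for large depth, $\langle\lambda,f^b(w(\eta),u)\rangle$ is zero on $\Lambda$ and positive on $B^+$. By (5.1) and (2.2) the same holds for $f$. In particular $\hat f(w(\eta),u)\in\Lambda^\perp$.

Take $L=\Lambda^\perp$ in (2.4). For large $T$, the correspondence
$$\eta\longmapsto J^L_T\big(\hat f(w(\eta),u)\big)$$
maps the set of $\eta\in L$ with depth at least $T$ and norm at most $R_LT$ into itself. This set is compact and convex. It is nonempty because it contains $J_T^L(y)$ for any $y\in L$ of positive depth. By Kakutani's theorem there is a fixed point $\eta_T$.

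For every $\lambda\in D$ with $\langle\lambda,f(w(\eta_T),u)\rangle>0$ we now have
$$\langle\lambda,w(\eta_T)\rangle\ge T-\|\lambda\|\,\|\xi(\eta_T)\| .$$
Since $\xi(\eta_T)\to\xi^*$, the profile $w(\eta_T)$ is $\theta_T$-robust for $u$, with $\theta_T\to0$. Any cluster point of these profiles in $C$ has the required coordinates. □

**Theorem 5.4** *For all payoffs $u$ outside a closed semialgebraic set of dimension less than $p$, the following statements hold.*

*(a) Every weakly robust system is robust.*

*(b) The number of robust systems is finite and odd.*

*(c) Over a neighbourhood of $u$, the set $E$ is a disjoint union of graphs of analytic maps. Along each of them the behaviour strategies and beliefs at all information sets are analytic functions of the payoffs.*

Proof: Let $u\notin\Omega$ and take $B=D$. A system is determined by its pattern and its vector $\xi$. If it is weakly robust, the hypothesis of Lemma 5.3(a) holds, as we saw in the proof of Lemma 4.2. So $\xi$ solves (5.2) and (5.3). Lemma 5.3(b) now gives (a), and Lemma 5.2 gives finiteness.

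By the implicit function theorem, each such $\xi$ continues analytically to nearby payoffs, and the strict inequalities (5.3) persist. By Lemma 5.3(b) the continuation consists of robust systems. For a fixed pattern, strategies and beliefs are analytic in $\xi$.

Since $E$ is semialgebraic, the number of points in a fibre of $\mathrm{pr}$ is locally constant outside a closed semialgebraic set of dimension less than $p$. Add this set to $\Omega$. Then the continuations exhaust all nearby fibres, which proves (c).

By (c), the map $\mathrm{pr}\circ\Phi$ of Theorem 4.3 is a local homeomorphism at each preimage of $u$. So each preimage has local degree $+1$ or $-1$. These local degrees add up to one. Hence their number is odd. □

**Theorem 5.5** *Let $u\notin\Omega$. The assessments induced by robust systems are exactly the limits, as $\theta\to0$, of the assessments of jointly $\theta$-proper profiles. If $n=2$, they are also exactly the limits of the assessments of $\theta$-proper profiles.*

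Proof: One inclusion is Lemma 2.3(b). For the other, let $x^k$ be the behaviour profiles of a sequence of jointly $\theta_k$-proper profiles with $\theta_k\to0$. We may assume that $x^k\to\gamma$. Choose $b$ in the support of the limiting behaviour profile, and take $B$ as in (II).

Apply (2.3) to the owner's sequence leading to $h$, with and without the action $b_h$. This shows that $c_{b_h}=0$ for large $k$. Consequently
$$\langle\sigma'^{\,b}-\sigma^b,f\rangle=\langle\sigma-\sigma',c\rangle .$$
Moreover, the ratios $(x^k)^{\sigma^b}/(x^k)^\sigma$ stay between positive constants. By (2.3), a vector $\lambda\in B$ with $\langle\lambda,f(x^k,u)\rangle>0$ for infinitely many $k$ must therefore lie in $B^+$.

Both parts of Lemma 5.3 now apply. They give a robust system $\gamma'$ that agrees with $\gamma$ on $B$. The coordinates in $B$ determine the behaviour strategies and the beliefs, so $\gamma'$ and $\gamma$ induce the same assessment.

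For $n=2$ and $\theta_k$-proper profiles, use (III) and the last sentence of Lemma 2.3(c). □

## 6 Examples

*Example 1. Properness is not enough for three players.* We use the tree of Selten's horse [23]. Player 1 chooses $A$ or $D$. After $A$, player 2 chooses $a$ or $d$. The play $(A,a)$ ends the game and pays 3 to players 1 and 2. After $D$ or $d$, player 3 chooses $L$ or $R$ without knowing who deviated. Let
$$u_1(D,R)=u_2(d,L)=2,\qquad u_3(D,L)=u_3(d,R)=1,$$
and let all other payoffs be zero.

Write $t$ for the probability of $L$. Every profile $(A,a,t)$ is proper, because properness does not restrict the ratio of the two trembles, and this ratio can make player 3 indifferent. The limiting costs of $D$ and $d$ are $1+2t$ and $3-2t$. Suitable weights on the players make them equal, so every such profile is also extended proper.

In a robust system, $t>1/2$ makes $D$ the costlier deviation. Player 3 then believes that $d$ was played, and chooses $R$, a contradiction. The case $t<1/2$ is symmetric. So robustness gives $t=1/2$. Both the continuum and the unique robust value of $t$ persist for all nearby payoffs.

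*Example 2. Oddness.* In the beer–quiche game of Cho and Kreps [3], the sender is strong with probability $0.9$ and weak otherwise. He receives 1 for his preferred breakfast, which is beer if strong and quiche if weak, and 2 for avoiding a duel. The receiver gets 1 for duelling with the weak type or for leaving the strong type alone, and 0 otherwise.

There are two segments of sequential equilibrium strategies. In each, both types have the same breakfast, and the other breakfast is met by a duel with probability $t\ge1/2$.

With pooling on beer, deviating costs the strong type $0.9(1+2t)$ and the weak type $0.1(2t-1)$. The deviation is attributed to the weak type, so $t=1$.

With pooling on quiche, the costs are $0.9(2t-1)$ and $0.1(1+2t)$. They are equal at $t=5/8$. For $t<5/8$ the deviation is attributed to the strong type, which contradicts $t\ge1/2$. For $t>5/8$ it is attributed to the weak type, so $t=1$.

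All three remaining cases occur. Give each action of positive limiting cost $c$ a probability of order $\varepsilon^c$. When $t=1$, give the receiver's mistake off the path probability $\varepsilon^{0.01}$. When $t=5/8$, adjust $t$ and the ratio of the sender's trembles so that the sender's two costs are equal and the receiver is indifferent. The two segments thus carry exactly three robust systems.

*Example 3. Joint deviations of every size must be ranked.* Fix $k\ge1$. Players $j=1,\dots,k+2$ simultaneously choose whether to deviate, and deviating costs player $j$ the amount $2^{j-1}$. One more player moves only if the set of deviators is $\{1,\dots,k+1\}$ or $\{k+2\}$. He receives 1 for guessing which of the two occurred, and 0 otherwise.

Let player $j\le k+1$ deviate with odds $\varepsilon^{2^{j-1}}$. Let player $k+2$ deviate with the product of these odds, which is $\varepsilon^{2^{k+1}-1}$. Among sets of at most $k$ deviators, a costlier set is always infinitely less likely as $\varepsilon\to0$. Yet the last player is indifferent, so every mixture of his two guesses survives. For nearby payoffs it suffices to multiply the odds of player $k+2$ by a constant.

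For $k=1$ this is a continuum of extended proper equilibria with fixed, equal weights. In a robust system the last player guesses $\{1,\dots,k+1\}$, since that set has the smaller total cost.
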